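# The Optimal Rate of Exact Feedback Conversion in Smooth Parametric Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with action-dependent coarsened feedback may never see the observations that its algorithm was designed for, such as rewards. We ask how many coarse observations are needed to manufacture the missing ones *exactly*, without knowing the parameter. We determine the optimal long-run rate for jointly identifiable smooth exponential-family models on a compact domain with $C^1$ boundary. These include smooth positive laws on finite alphabets.

A continuous allocation of pulls suffices if and only if it dominates the target in Kullback–Leibler divergence against every alternative parameter. If each option is identifiable and dominates its target by a factor greater than one, every bandit policy can be run on exactly distributed substitute feedback, at an additive regret cost independent of the horizon. In particular, rewards in $[0,1]$ can be replaced by Gaussian rewards with the same means and any variance above $1/4$. We also obtain the optimal long-run rate of a Bernoulli factory for every smooth function from a compact subinterval of $(0,1)$ into $(0,1)$. For these functions, this answers a question of Nacu and Peres.

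## 1 Introduction

What is a coarse observation worth? Li et al. [2026] study a bandit in which the chosen option determines both a possibly hidden reward and a categorical signal about an unknown parameter. In their main example, a sender chooses an error-correcting code and sees a censored error count. They give conditions under which one optimistic algorithm learns from such signals.

Behind this result lies a question that involves no particular algorithm: when can the available feedback replace some other feedback, and at what price? If one stream can be turned into another with exactly the right law, every guarantee proved for the second applies to the first.

**Conversion problem.** The learner pulls options $j\in[M]$ and observes samples from $g_j(\cdot;\theta)$. It must output independent samples from a target law $Q_\theta$, with no error, for every value of the unknown $\theta$. It may choose options adaptively and use a random number of pulls. We seek the least number of pulls per output.

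**Why existing tools fall short.** Blackwell's order is very restrictive, even for large samples. No fixed number of tosses of a coin with unknown bias yields one Gaussian sample with that mean, because the tosses have bounded likelihood ratios. Le Cam's theory gives approximate conversions, but a total variation error $\varepsilon$ can add $\varepsilon T$ to the regret over $T$ rounds. Bernoulli factories are exact, but their general constructions do not determine the optimal cost.

**Our approach.** We produce long blocks in two stages. The first uses a Gaussian approximation at nearly the optimal cost. We truncate it so that its output density lies *below* the target density at every parameter and every outcome. Kullback–Leibler (KL) domination is what makes this possible. The second stage supplies the missing mass exactly. That mass is small and has a smooth density, so the second stage costs an arbitrarily small fraction of the first.

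**Contributions.** Under the smoothness and identifiability assumptions of Section 3, we prove the following.

- A continuous allocation $w(\theta)$ of pulls per output is achievable if and only if
$$\sum_j w_j(\theta)\,\mathrm{KL}\big(g_j(\cdot;\theta)\,\|\,g_j(\cdot;\theta')\big)\ge \mathrm{KL}(Q_\theta\|Q_{\theta'})\qquad\text{for all }\theta,\theta'.$$
For positive continuous costs, one converter is optimal at all parameters simultaneously (Theorems 1 and 2).
- For individually identifiable options, one bandit can emulate another with sublinear overhead if and only if it dominates in KL divergence, option by option. Domination by a factor greater than one gives bounded expected overhead (Theorem 3).
- Without auxiliary randomness, the optimal rate of a smooth Bernoulli factory is the larger of an entropy ratio and a supremum of KL ratios (Theorem 4).

The necessity statements follow from standard arguments. The contribution is that they can be attained with zero error on a continuum of parameters.

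## 2 Related Work

**Bandits with indirect feedback.** Partial monitoring separates rewards from observations [Kirschner et al., 2023, Foster et al., 2023]. That literature, like Li et al. [2026], bounds the risk or regret of particular decision problems. Allocation programs with KL constraints govern sequential testing [Chernoff, 1959] and asymptotic regret [Graves and Lai, 1997]. We show that such a program also governs exact simulation. Agrawal and Goyal [2012] reduce bounded rewards to Bernoulli rewards by randomized rounding. Serving a policy from queues of samples follows Joulani et al. [2013].

**Comparison of experiments.** Blackwell [1953] characterizes conversion of a single observation. Large fixed samples are governed by Rényi divergences for two parameter values [Mu et al., 2021], and by multivariate analogues for finitely many [Farooq et al., 2024]. The closest sequential result that we know is due to Morris and Strack [2019]. For two states and Brownian observations, they express the expected time needed to generate an experiment through log-likelihood ratios. We treat a continuum of states and a choice among experiments.

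**Bernoulli factories.** Keane and O'Brien [1994] characterize the functions $f$ for which a $p$-coin can simulate an $f(p)$-coin. Nacu and Peres [2005] and Holtz et al. [2011] relate the tail of the running time to the smoothness of $f$. Huber [2016] and Mendo [2019] obtain the optimal order of the cost for linear functions and for certain power series. For extracting fair bits, the entropy bound is attainable [Elias, 1972]. Nacu and Peres asked whether it can be approached for other functions when many outputs are required. We know of no earlier determination of this rate for general smooth $f$.

Our Lemma 1 is a quantitative form of the Keane–O'Brien recursion. It uses higher-order approximation, as Holtz et al. do, through a split-sample Taylor estimator of the kind studied by Koltchinskii and Li [2023].

## 3 Problem Setting

### 3.1 General Conversion Model

A pull of option $j$ returns an independent sample from $g_j(\cdot;\theta)$. The families $g_j$ and $Q$ are known, and $\theta\in\Theta$ is unknown. Write
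$$D_j(\theta,\theta')=\mathrm{KL}\big(g_j(\cdot;\theta)\|g_j(\cdot;\theta')\big),\qquad D_Q(\theta,\theta')=\mathrm{KL}(Q_\theta\|Q_{\theta'}).$$

**Assumption 1 (Smoothness).** The set $\Theta\subset\mathbb R^d$ is the closure of a bounded open set with $C^1$ boundary, for example a compact interval. Each of $g_1,\dots,g_M,Q$ lies in a finite-dimensional minimal exponential family. Its natural parameter is a $C^\infty$ function of $\theta$ near $\Theta$, with values in the interior of the natural parameter space.

This covers all smooth positive laws on finite alphabets, as well as smoothly parametrized Gaussian and Poisson laws.

**Assumption 2 (Joint identifiability).** For some $c_0>0$, we have $\sum_jD_j(\theta,\theta')\ge c_0|\theta-\theta'|^2$ on $\Theta\times\Theta$.

Individual options may be uninformative.

A *converter* pulls options sequentially, using private randomness, and emits $Z_1,Z_2,\dots$ at almost surely finite stopping times. It is *exact* if the outputs are i.i.d. with law $Q_\theta$ for every $\theta\in\Theta$. Let $N_j(t)$ be the number of pulls of option $j$ made by the time $Z_t$ is emitted.

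A vector $w\in[0,\infty)^M$ *dominates at* $\theta$ if
$$\sum_jw_jD_j(\theta,\theta')\ge D_Q(\theta,\theta')\qquad\text{for all }\theta'\in\Theta.\tag{1}$$

In the bandit setting there are $K$ tasks with fixed parameters $\theta_1,\dots,\theta_K$. Pulling the pair $(i,j)$ gives feedback from $g_j(\cdot;\theta_i)$ and has mean reward $\mu(\theta_i,j)\in[0,1]$. The regret $R_T$ is the sum of the gaps to the best pair over the first $T$ pulls.

Let each option have a target law $Q_{j,\theta}$. An *emulator* answers a policy's request $(i,j)$ by pulling $(i,j)$, possibly making extra pulls, and returning a response. Given all earlier requests and responses, this response must have law $Q_{j,\theta_i}$. The *overhead* is the number of extra pulls.

### 3.2 Code Selection as an Instance

In the example of Li et al. [2026], code $j$ reveals an error count $E\sim\mathrm{Bin}(n_j,p)$ when it is below the code's distance, and a censoring symbol otherwise. Restrict $p$ to a compact interval $\Theta\subset(0,1/2]$. All feedback probabilities are then positive polynomials. The probability $(1-p)^{n_j}$ of no errors has a nonvanishing derivative, so every code satisfies Assumption 2 by itself.

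Write $\mathrm{kl}$ for the Bernoulli KL divergence. By Theorem 2, one *uncensored* count $\mathrm{Bin}(n_j,p)$ costs, in the long run, exactly
$$\sup_{q\in\Theta\setminus\{p\}}\frac{n_j\,\mathrm{kl}(p,q)}{D_j(p,q)}$$
censored counts from code $j$.

## 4 Algorithms

### 4.1 Block Converter

**Algorithm 1: one exact block**

*Input:* a dominating allocation $w(\cdot)$, slack $\delta$, block length $n$.

1. Use a pilot sample of fixed size to choose weights $v\approx w(\theta)+\delta\mathbf 1$.
2. Pull each option $j$ a further $\lceil v_jn\rceil$ times and compute an efficient estimate $\hat\theta$.
3. Draw from the sub-probability density (7). If a block is drawn, return it.
4. Otherwise, repeat the following with fresh pulls until a block is accepted.
   - Propose a block from a mixture of slightly tilted target laws.
   - Accept it with probability proportional to the missing density divided by the proposal density.

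The proposal and the acceptance probability in Step 4 both depend on the unknown $\theta$. Appendix A implements them exactly.

### 4.2 Bandit Emulator

**Algorithm 2: running a policy on converted feedback**

1. Keep an independent converter for each pair $(i,j)$, fed only by that pair.
2. When the policy requests $(i,j)$, pull it once and queue the observation.
3. Return that converter's next output. If the converter exhausts its queue first, make extra pulls of $(i,j)$.

## 5 Theoretical Analysis

### 5.1 The Optimal Rate

**Theorem 1 (Achievable allocations).** *Under Assumptions 1 and 2, let $w:\Theta\to[0,\infty)^M$ be continuous. There is an exact converter with*
$$\mathbb E_\theta N_j(t)\le w_j(\theta)\,t+o(t)\qquad\text{for all }j\text{ and }\theta$$
*if and only if $w(\theta)$ dominates at $\theta$ for every $\theta$. In that case, the $o(t)$ term can be made uniform in $\theta$, with $\mathrm{Var}_\theta N_j(t)=o(t^2)$.*

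**Theorem 2 (Price of a target sample).** *Under Assumptions 1 and 2, let a pull of option $j$ cost $c_j(\theta)$, where $c_j$ is positive and continuous. Define*
$$r(\theta)=\min\Big\{\sum_jc_j(\theta)w_j:\ w\text{ dominates at }\theta\Big\}.$$
*Then $r$ is continuous. Every exact converter has expected cost at least $r(\theta)t$ for $t$ outputs. One exact converter has expected cost $r(\theta)t+o(t)$, uniformly in $\theta$.*

For a single option of unit cost, $r(\theta)=\sup_{\theta'\ne\theta}D_Q(\theta,\theta')/D_1(\theta,\theta')$. For scalar $\theta$, the limit $\theta'\to\theta$ gives the ratio of Fisher informations. Exactness also charges for distant alternatives, and (1) accounts for the entire charge.

### 5.2 Emulating One Bandit by Another

**Theorem 3 (Emulation).** *Suppose that each option, taken alone with its target $Q_{j,\theta}$, satisfies Assumptions 1 and 2. Consider the condition*
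$$\mathrm{KL}(Q_{j,\theta}\|Q_{j,\theta'})\le\rho\,D_j(\theta,\theta')\qquad\text{for all }j,\theta,\theta'.\tag{2}$$

*(i) An emulator with expected overhead $o(t)$ after $t$ requests, for every policy and all parameters, exists if and only if (2) holds with $\rho=1$.*

*(ii) If (2) holds with $\rho<1$, there is an emulator with expected total overhead at most $CKM$ over an infinite horizon. The constant $C$ depends only on the feedback and target families. For every policy $\pi$, all parameters and every $T$,*
$$\mathbb E\,R_T(\pi\text{ through the emulator})\le\mathbb E\,R_T(\pi\text{ with target feedback})+CKM.$$

The policy's requests and responses have exactly the joint law that they have in the target model. Its tail bounds, stopping rules and confidence statements therefore remain valid, with time counted in requests.

**Corollary 1 (Bounded rewards emulate Gaussian rewards).** *For every $\sigma>1/2$, one emulator turns every $K$-armed stochastic bandit with rewards in $[0,1]$ into the bandit with rewards $\mathcal N(\mu_i,\sigma^2)$, where $\mu_i$ are the same unknown means. Its expected total overhead is at most $C_\sigma K$. For $\sigma<1/2$, even sublinear overhead is impossible.*

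**Corollary 2 (Coarsened feedback emulates direct observation).** *Let $\Theta$ be a compact interval, and let the $g_j$ be smooth positive laws on finite alphabets. Assume the condition $\|g_j(\cdot;\theta)-g_j(\cdot;\theta')\|_2\ge\Gamma|\theta-\theta'|$ of Li et al. [2026] for every $j$, with $\Gamma>0$. For every $\sigma^2>1/(2\Gamma^2)$, one can emulate the model in which each pull of task $i$ reveals $\mathcal N(\theta_i,\sigma^2)$, with expected total overhead $O(KM)$.*

### 5.3 Bernoulli Factories

Let $h$ denote binary entropy in bits.

**Theorem 4 (New coins from old).** *Let $\Theta\subset(0,1)$ be a compact interval, and let $f$ be $C^\infty$ near $\Theta$ with values in $(0,1)$. Consider exact converters from $p$-coins to $f(p)$-coins that have no auxiliary randomness. The optimal limiting expected number of tosses per output is*
$$\max\left\{\frac{h(f(p))}{h(p)},\ \sup_{q\in\Theta\setminus\{p\}}\frac{\mathrm{kl}(f(p),f(q))}{\mathrm{kl}(p,q)}\right\}.$$
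*One converter attains it for all $p\in\Theta$.*

The entropy bound is thus attainable exactly when the first term is at least the second. This holds for $f=1/2+\lambda f_0$ with any smooth $f_0$ and sufficiently small $\lambda$. It fails for $f(p)=2p$: the second term is at least $2(1-p)/(1-2p)>2$, while the first is at most $2$.

Appendix B analyzes Algorithm 1, and Appendix C deduces the results of this section.

## 6 Lower Bounds

**Theorem 5 (Information bounds).** *Every exact converter satisfies, for all $t,\theta,\theta'$,*
$$\sum_j\mathbb E_\theta[N_j(t)]\,D_j(\theta,\theta')\ge t\,D_Q(\theta,\theta').$$
*In the setting of Theorem 4, it also satisfies $\mathbb E_p[N_1(t)]\,h(p)\ge t\,h(f(p))$.*

These inequalities are standard. Appendix D includes the short proofs.

## 7 Limitations

The rates are long-run rates and do not determine the cost of a single output. We give neither explicit overhead constants nor bounds on computation. Assumption 1 excludes vanishing feedback probabilities, such as those of a noiseless channel. Theorem 3 needs each option to be identifiable, and it leaves bounded overhead at $\rho=1$ undecided. Parameters do not change over time.

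## 8 Conclusion

In smooth identifiable models, the allocation program (1) gives the exact long-run price of one kind of feedback in terms of others. When the options dominate their targets by a factor greater than one, coarsened feedback can replace the target feedback for every policy at bounded expected cost.

## A Exact Sampling at a Constant-Factor Cost

### A.1 Conventions

Using a cutoff, modify each natural parameter map outside a neighborhood of $\Theta$. We may assume that it is smooth on $\mathbb R^d$, has bounded derivatives, and takes values in a compact convex subset of the interior of its natural parameter space. On such a set, KL divergence is comparable to the squared distance between natural parameters, and also between mean parameters.

A *sweep* pulls each option once and stacks the sufficient statistics. Let $p(\theta)\in\mathbb R^k$ be its mean. Assumption 2 gives $|p(\theta)-p(\theta')|\ge c|\theta-\theta'|$ on $\Theta$, so $p$ embeds a neighborhood of $\Theta$. Hence there is a smooth compactly supported map $\vartheta:\mathbb R^k\to\mathbb R^d$ with $\vartheta(p(\theta))=\theta$ near $\Theta$.

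Write the target density as
$$q_\theta(z)=\exp\{\langle\eta(\theta),s(z)\rangle-\Psi(\eta(\theta))\}.$$
Put $m=\nabla\Psi(\eta)$, $\Sigma=\nabla^2\Psi(\eta)\succ0$ and $J=\nabla\eta$, all functions of $\theta$.

For $n\ge1$, let $\mathcal C(n)$ be the class of positive $C^{12}$ functions on a Euclidean space with
$$\|\nabla^if\|\le n^{i/2}f,\qquad 1\le i\le12,$$
in the multilinear operator norm. This class is closed under positive linear combinations. Products and reciprocals of its members lie in $\mathcal C(Cn)$. In this appendix, constants depend only on the model.

### A.2 Coins and Single Samples

**Lemma 1 (Exact coins).** *Let $f\in\mathcal C(n)$ be defined on $\mathbb R^d$, with $f\le1$. There is a procedure that returns $1$ with probability exactly $f(\theta)/4$ for every $\theta\in\Theta$. Its number of pulls has second moment at most $Cn^2$.*

*Proof.* Replacing $f$ by $f\circ\vartheta$ and $n$ by $Cn$, we regard $f$ as a function of $p\in\mathbb R^k$. Let $\Omega$ be the open set of sweep means obtained from interior natural parameters of the full exponential families. Fix a smooth cutoff $\chi$ that equals $1$ on $p(\Theta)$ and has compact support in $\Omega$. Fix a compact neighborhood $\Omega'\subset\Omega$ of that support. The constant $A$ will be chosen large, and $C$ does not depend on it until that choice is made.

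*A nonnegative estimator.* Let $N=\lceil An\rceil$. Let $\hat p_0,\dots,\hat p_{11}$ be independent averages of $N$ sweeps each. Define
$$\psi=\sum_{i=0}^{11}\frac1{i!}\nabla^if(\hat p_0)[\hat p_1-\hat p_0,\dots,\hat p_i-\hat p_0],\qquad
\bar\psi=\psi\,\mathbb 1\Big\{\max_i|\hat p_i-\hat p_0|\le\frac1{2\sqrt n}\Big\}.$$
Since $e^{1/2}-1<1$, we have $0\le\bar\psi\le2f(\hat p_0)$.

Fix $p\in\Omega'$ and put $R=\max_i|\hat p_i-p|$. Sweeps have uniformly bounded exponential moments near zero, so $\mathbb E_pe^{\sqrt NR}\le C$ for large $A$. Because $\log f$ is $\sqrt n$-Lipschitz, $|\psi|\le f(p)e^{3\sqrt nR}$.

The conditional mean of $\psi$ given $\hat p_0$ is the Taylor polynomial of $f$ at $\hat p_0$, evaluated at $p$. Also, $\bar\psi\neq\psi$ implies $4\sqrt nR>1$. Therefore the bias $b(p)=f(p)-\mathbb E_p\bar\psi$ satisfies
$$|b(p)|\le Cf(p)\,\mathbb E_p\big[(\sqrt nR)^{12}e^{3\sqrt nR}\big]\le CA^{-6}f(p).\tag{3}$$

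*Smoothness of the bias.* Let $\ell_p$ be the likelihood of the $12N$ sweeps. For each fixed $a$, the gradient of $\log\ell_p$ has $L^a$ norm $O(\sqrt N)$, and its higher derivatives have $L^a$ norm $O(N)$. Thus $\nabla^{12}\ell_p/\ell_p$ has $L^2$ norm $O(N^6)$. Since $\|\bar\psi\|_{L^2}\le Cf(p)$, Cauchy–Schwarz gives
$$\|\nabla^{12}b(p)\|\le CN^6f(p).\tag{4}$$

Taylor's theorem and the equivalence of norms on polynomials give
$$\varrho^i\|\nabla^ib(p)\|\le C\big(\sup|b|+\varrho^{12}\sup\|\nabla^{12}b\|\big),\qquad 0\le i\le 12,$$
where the suprema are over the ball of radius $\varrho$ about $p$. Take $\varrho=1/(A\sqrt n)$. For $p\in\operatorname{supp}\chi$ and large $A$, this ball lies in $\Omega'$, and $f\le e\,f(p)$ on it. By (3), (4) and Leibniz's rule,
$$\varrho^i\|\nabla^i(\chi b)\|\le CA^{-6}f\qquad\text{on }\mathbb R^k,\quad 0\le i\le12.$$

*Recursion.* Put $\alpha=A^{-5}$ and $f_1=f+(1-\alpha)\chi b/\alpha$. Fix $A\ge4$ so large that $\varrho^i\|\nabla^i(f_1-f)\|\le f/4$ for $0\le i\le12$. Then
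$$\tfrac34f\le f_1\le\tfrac54f,\qquad f_1\in\mathcal C(A^2n),\qquad f=(1-\alpha)\mathbb E_p\bar\psi+\alpha f_1\ \text{ on }p(\Theta).$$
The constants do not depend on $n$ or $f$, and we have not yet used $f\le1$. We may therefore iterate, obtaining
$$f(p)=\sum_{l\ge0}(1-\alpha)\alpha^l\,\mathbb E_p\bar\psi_l\qquad\text{on }p(\Theta).$$
Here $0\le\bar\psi_l\le2(5/4)^l$, and $\bar\psi_l$ uses $12\lceil A^{2l+1}n\rceil$ sweeps.

Draw $l$ with probability $\pi_l=(1-2\alpha)(2\alpha)^l$. Compute $\bar\psi_l$ and return $1$ with probability $(1-\alpha)\alpha^l\bar\psi_l/(4\pi_l)$, which is at most $1$. The overall probability of returning $1$ is $f/4$. The second moment of the cost is $O\big(n^2\sum_l(2\alpha A^4)^l\big)=O(n^2)$. ∎

**Lemma 2 (Tilted target samples).** *There are $\lambda_0>0$ and $C$ with the following property. For every vector $\lambda$ with $|\lambda|\le\lambda_0$, one can draw exactly from the target family at natural parameter $\eta(\theta)+\lambda$. The number of pulls has second moment at most $C$.*

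*Proof.* Choose a polytope in the interior of the natural parameter space that contains every $\eta(\theta)+\lambda$. Let $\bar q$ be the average of the densities at its vertices. A linear function on a polytope is maximized at a vertex, so the desired density $q_{\theta,\lambda}$ is at most $C_1\bar q$.

For each $z$, the function $\theta\mapsto q_{\theta,\lambda}(z)/(C_1\bar q(z))$ is at most $1$ and lies in $\mathcal C(C(1+|s(z)|^2))$. Propose $z\sim\bar q$ and accept it using Lemma 1. Each trial succeeds with probability $1/(4C_1)$, and an accepted point has the desired law.

The statistic $s$ has a finite fourth moment under $\bar q$, so the cost of a trial is bounded in $L^2$. That cost is independent of whether the trial is reached. Minkowski's inequality then bounds the total cost in $L^2$ by a geometric series. ∎

## B Analysis of the Block Converter

Throughout this appendix, $w$ is continuous and $w(\theta)$ dominates at every $\theta\in\Theta$.

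**Proposition 1 (Exact blocks).** *For every $\delta\in(0,1)$ and all large $n$, there is a procedure whose output has law $Q_\theta^{\otimes n}$ for every $\theta\in\Theta$. It pulls option $j$ at most $(w_j(\theta)+5\delta)n$ times in expectation. The second moment of its number of pulls is bounded over $\Theta$.*

For a block $z=(z_1,\dots,z_n)$, let $q_\theta^n(z)$ be its target density, and put
$$y(\theta,z)=n^{-1/2}\sum_{i=1}^n\big(s(z_i)-m(\theta)\big).$$

### B.1 Stability of Domination

**Lemma 3.** *Suppose that $w^0$ dominates at $\theta_0\in\Theta$, and let $v=w^0+\delta\mathbf 1$. There are an open ball $B$ centered at $\theta_0$, a neighborhood $U$ of $\Theta$ and $c>0$ such that*
$$\sum_jv_jD_j(\theta',\theta)\ge D_Q(\theta',\theta)+c|\theta-\theta'|^2\qquad(\theta'\in B,\ \theta\in U).\tag{5}$$
*Moreover, if $I_j$ is the Fisher information of option $j$, then $I:=\sum_jv_jI_j\succ J^\top\Sigma J$ on the closure of $B$.*

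*Proof.* Let $\Phi(\theta',\theta)=\sum_jv_jD_j(\theta',\theta)-D_Q(\theta',\theta)$. On the diagonal, $\Phi$ and $\nabla_\theta\Phi$ vanish, and $\nabla^2_\theta\Phi=I-J^\top\Sigma J$.

By Assumption 2, $\Phi(\theta_0,\theta)\ge\delta c_0|\theta-\theta_0|^2$ on $\Theta$. The boundary is $C^1$, so $\Theta$ contains a short segment from $\theta_0$ in every direction of some open half-space. Hence the Hessian at $(\theta_0,\theta_0)$ is positive definite. By continuity, both claims hold when $\theta$ and $\theta'$ lie in a small open ball $B'$ about $\theta_0$.

On the compact set $\Theta\setminus B'$, the function $\Phi(\theta_0,\cdot)$ is positive. So $\Phi$ stays above a positive constant for $\theta'$ near $\theta_0$ and $\theta$ near that set. ∎

### B.2 Approximation from Below

**Lemma 4.** *Fix $\delta\in(0,1)$ and $\varepsilon\in(0,1/5)$. There is a neighborhood $U'$ of $\Theta$ such that, for all large $n$, some procedure has the following properties. It makes $O(n)$ pulls, and for $\theta\in\Theta$ it pulls option $j$ at most $(w_j(\theta)+4\delta)n$ times in expectation. It either fails or returns a block, with sub-probability density $u(\theta,z)q^n_\theta(z)$. For all $\theta\in U'$ and all $z$:*

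*(a) $u\le1-\varepsilon$;*

*(b) $u\ge1-5\varepsilon$ whenever $|y(\theta,z)|_\infty\le\log(1/\varepsilon)$;*

*(c) $\|\nabla_\theta^iu\|\le\varepsilon n^{i/2}$ for $1\le i\le12$.*

*Proof.* **Step 1: the pilot.** Apply Lemma 3 at every $\theta_0\in\Theta$ with $w^0=w(\theta_0)$. Shrink each ball so that $|w-w(\theta_0)|_\infty\le\delta$ on its intersection with $\Theta$, and so that $\vartheta\circ p$ is the identity near its closure. Write $B/\kappa$ for the concentric ball whose radius is divided by $\kappa$.

Choose finitely many balls $B_a$, with weights $v^a$, such that the balls $B_a/4$ cover $\Theta$. Let $U$ be a compact neighborhood of $\Theta$ inside this cover, on which (5) holds for every $a$.

Average $n_0$ sweeps and apply $\vartheta$. Select an index $a$ for which the result lies in $B_a/3$, or any index if there is none. For a large constant $n_0$ and every $\theta\in U$,
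$$\Pr_\theta(\theta\notin B_a/2)\le\min\Big\{\varepsilon,\ \frac{\delta}{1+\max_\Theta|w|_\infty}\Big\}.\tag{6}$$
The selection probabilities $\pi_a(\theta)$ are smooth and do not depend on $n$.

Now pull option $j$ a further $n_j=\lceil v_j^an\rceil$ times. On the event $\theta\in B_a/2$ we have $v_j^a\le w_j(\theta)+2\delta$. Together with (6), this gives the stated pull counts.

**Step 2: the output density.** Fix $a$, and let $\hat p$ stack the empirical means of the new samples. Let $S(\theta)$ be the limiting covariance of $\sqrt n(\hat p-p(\theta))$. Then $I=\nabla p^\top S^{-1}\nabla p$. Put $\Lambda=I^{-1}\nabla p^\top S^{-1}$ near the closure of $B_a$, and extend it smoothly elsewhere. Define
$$\tilde\theta=\vartheta(\hat p),\qquad\hat\theta=\tilde\theta+\Lambda(\tilde\theta)\big(\hat p-p(\tilde\theta)\big),\qquad \omega=\sqrt n\big(\hat p-p(\hat\theta)\big).$$

Write $\zeta=\sqrt n(\hat\theta-\theta)$. Along any sequence of parameters converging in $B_a$, the central limit theorem and the delta method give
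$$(\zeta,\omega)\Rightarrow(\zeta_\infty,\omega_\infty)=\big(\Lambda G,\ G-\nabla p\,\Lambda G\big),\qquad G\sim\mathcal N(0,S).$$
The two limits are uncorrelated, hence independent, and $\zeta_\infty\sim\mathcal N(0,I^{-1})$.

Put $\Delta=\Sigma JI^{-1}J^\top\Sigma$. The inequality $I\succ J^\top\Sigma J$ says that $\|\Sigma^{1/2}JI^{-1/2}\|<1$, so $\Delta\prec\Sigma$. Let $\gamma_\Sigma$ denote the density of $\mathcal N(0,\Sigma)$.

Let $\chi$ be a smooth $[0,1]$-valued cutoff that equals $1$ on the unit ball and vanishes outside radius $2$. Let $\chi_a$ be such a cutoff that equals $1$ on $B_a/2$ and has compact support in $B_a$. For a large constant $L$, return a block with sub-probability density
$$\varphi(z)=(1-2\varepsilon)\,\chi_a(\hat\theta)\,\chi(\omega/L)\,\chi(\hat y/L)\,
\frac{\gamma_{\Sigma-\Delta}(\hat y)}{\gamma_\Sigma(\hat y)}\,q^n_{\hat\theta}(z),\qquad\hat y=y(\hat\theta,z),\tag{7}$$
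where the matrices are evaluated at $\hat\theta$. The central limit theorem for the target holds uniformly over $\operatorname{supp}\chi_a$. It shows that the total mass of $\varphi$ is at most $1-2\varepsilon+o(1)\le1$.

With $u_a(\theta,z)=\mathbb E_\theta[\varphi(z)/q_\theta^n(z)]$, we have $u=\sum_a\pi_au_a$.

**Step 3: a global bound.** In this step, constants may depend on $\delta,\varepsilon,L$, but not on $n$, $z$ or $\theta\in U$. We claim that
$$\mathbb E_\theta\Big[\frac{\varphi(z)}{q^n_\theta(z)}\,e^{|\zeta|}\Big]\le C.\tag{8}$$

When $\varphi(z)\ne0$, we have $|\hat y|,|\omega|\le2L$, so the Gaussian ratio in (7) is bounded. Moreover,
$$\log\frac{q^n_{\hat\theta}(z)}{q^n_\theta(z)}=nD_Q(\hat\theta,\theta)+\sqrt n\langle\eta(\hat\theta)-\eta(\theta),\hat y\rangle\le nD_Q(\hat\theta,\theta)+C|\zeta|.\tag{9}$$

Partition $\operatorname{supp}\chi_a$ by a cubic grid of mesh $n^{-1/2}$. Pick a point $\theta'$ in each cell, and put $\zeta'=\sqrt n(\theta'-\theta)$. Let $\mathcal E$ be the event that $\hat\theta$ lies in this cell and $|\omega|\le2L$.

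On $\mathcal E$ we have $|\hat p-p(\theta')|\le C/\sqrt n$. Let $\eta_j$ be the natural parameter of option $j$, and $\ell_\theta$ the likelihood of the new samples. Then, on $\mathcal E$,
$$\log\frac{\ell_{\theta'}}{\ell_\theta}
=\sum_jn_j\Big[D_j(\theta',\theta)+\langle\eta_j(\theta')-\eta_j(\theta),\hat p_j-p_j(\theta')\rangle\Big]
\ge n\sum_jv_j^aD_j(\theta',\theta)-C|\zeta'|.$$
Changing measure to $\theta'$ and applying (5) gives
$$\Pr_\theta(\mathcal E)\le\exp\{-nD_Q(\theta',\theta)-c|\zeta'|^2+C|\zeta'|\}.$$

The gradient of $D_Q(\cdot,\theta)$ at $\theta'$ is $O(|\theta'-\theta|)$. Hence $nD_Q(\hat\theta,\theta)\le nD_Q(\theta',\theta)+C(1+|\zeta'|)$ on $\mathcal E$. By (9), the cell contributes at most $C\exp(-c|\zeta'|^2+C|\zeta'|)$ to (8). There are $O((1+R)^d)$ cells with $|\zeta'|\le R$, so summing proves (8).

Next we bound the derivatives of $u_a$. The density $\varphi$ does not depend on $\theta$, so only the factor $\ell_\theta/q^n_\theta(z)$ is differentiated. Where $\varphi(z)\neq0$,
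$$\sqrt n\,|\hat p-p(\theta)|+|y(\theta,z)|\le C(1+|\zeta|).\tag{10}$$
There the gradient of $\log(\ell_\theta/q_\theta^n(z))$ is $O(\sqrt n(1+|\zeta|))$. Its higher derivatives are $O(n)$, because the empirical means of all the sufficient statistics are bounded. By (8),
$$\|\nabla_\theta^iu_a\|\le Cn^{i/2},\qquad0\le i\le13.\tag{11}$$

**Step 4: the limit.** For $\theta\in B_a$, let $Y'\sim\mathcal N(0,\Sigma-\Delta)$ and $Y''\sim\mathcal N(0,\Delta)$ be independent. Given $Y'+Y''=y$, the vector $Y'$ has the law of $\Pi y+\xi$. Here $\Pi=(\Sigma-\Delta)\Sigma^{-1}$ is invertible, and $\xi$ is a centered Gaussian vector whose law does not depend on $y$. Define the continuous function
$$H_a(\theta,y)=\chi_a(\theta)\ \mathbb E\chi(\omega_\infty/L)\ \mathbb E\chi\big((\Pi y+\xi)/L\big)\in[0,1],$$
with $H_a=0$ for $\theta\notin B_a$. We claim that
$$u_a(\theta,z)=(1-2\varepsilon)H_a(\theta,y(\theta,z))+o(1)\quad\text{uniformly in }\theta\in U\text{ and }z.\tag{12}$$

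It suffices to consider sequences $\theta_n\to\theta$ along which $y_n=y(\theta_n,z_n)$ converges or tends to infinity.

Suppose that $|y_n|\to\infty$ or $\theta\notin B_a$. Then $\varphi(z_n)\neq0$ forces $|\zeta|\to\infty$, by (10) in the first case and by the support of $\chi_a$ in the second. So $u_a\to0$ by (8). Also $H_a\to0$, since $\Pi^{-1}$ is bounded on $\operatorname{supp}\chi_a$.

Otherwise $y_n\to y$ and $\theta\in B_a$. Jointly with $\omega\Rightarrow\omega_\infty$, we then have
$$\hat y\Rightarrow y-\Sigma J\zeta_\infty,\qquad
\frac{q^n_{\hat\theta}(z_n)}{q^n_{\theta_n}(z_n)}\Rightarrow
e^{\langle J\zeta_\infty,y\rangle-\frac12|\Sigma^{1/2}J\zeta_\infty|^2}
=\frac{\gamma_\Sigma(y-\Sigma J\zeta_\infty)}{\gamma_\Sigma(y)}.$$
By (9), $\varphi/q^n_{\theta_n}$ is bounded when $\zeta$ is bounded. So (8) gives uniform integrability. Since $\Sigma J\zeta_\infty$ has the law of $Y''$, the limit of $u_a$ is
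$$(1-2\varepsilon)\,\chi_a(\theta)\,\mathbb E\chi(\omega_\infty/L)\,
\frac{\mathbb E\big[\chi((y-Y'')/L)\,\gamma_{\Sigma-\Delta}(y-Y'')\big]}{\gamma_\Sigma(y)}.$$
By Bayes' formula, the fraction equals $\mathbb E[\chi(Y'/L)\mid Y'+Y''=y]$. This proves (12).

**Step 5: the three properties.** Property (a) follows from (12) and $H_a\le1$.

For large $L$, we have $H_a\ge1-\varepsilon$ whenever $\theta\in B_a/2$ and $|y|_\infty\le\log(1/\varepsilon)$. By (6) and (12), for such $y$ we get $u\ge(1-2\varepsilon)(1-\varepsilon)^2-o(1)\ge1-5\varepsilon$. This is (b).

For (c), let $U'$ be a compact neighborhood of $\Theta$ in the interior of $U$. Take any $\theta_n\in U'$ and $z_n$. By (11), the functions $x\mapsto u(\theta_n+x/\sqrt n,z_n)$ on the unit ball are bounded in $C^{13}$. By Arzelà–Ascoli and (12), every subsequence has a further subsequence that converges in $C^{12}$, either to $0$ or to a function
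$$x\mapsto(1-2\varepsilon)\sum_a\pi_a(\theta)H_a(\theta,y-\Sigma Jx).$$
The derivatives of orders $1$ to $12$ of these limits are at most $C'/L$, where $C'$ does not depend on $L$, $\theta$ or $y$. Choose $L>2C'/\varepsilon$. Then (c) holds for all large $n$. ∎

### B.3 Proof of Proposition 1

Run the procedure of Lemma 4. It fails with probability $\beta(\theta)=\int(1-u)q^n_\theta\ge\varepsilon$. On failure, we will sample from the density $(1-u)q^n_\theta/\beta(\theta)$, using fresh pulls. The overall output then has density exactly $q_\theta^n$.

The constants $c$ and $C$ below depend only on the model. In particular, they do not depend on $\delta$, $\varepsilon$ or $L$.

*Extension.* Let $\chi_0$ be a smooth $[0,1]$-valued cutoff that equals $1$ on $\Theta$ and is supported in the interior of $U'$. Put $\bar u=\chi_0u+(1-\chi_0)(1-\varepsilon)$. This function satisfies (a) and (b) on $\mathbb R^d$. For large $n$ it satisfies (c) with $2\varepsilon$, because $\chi_0$ does not depend on $n$. Since $1-\bar u\ge\varepsilon$, we get $1-\bar u(\cdot,z)\in\mathcal C(4n)$.

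*Proposal.* Choose $\lambda$ uniformly from the vectors $\pm e_i/\sqrt n$, where the $e_i$ are the coordinate vectors of the target's natural parameter space. By Lemma 2, draw $n$ independent samples at natural parameter $\eta(\theta)+\lambda$. The proposal has density $Vq_\theta^n$, where
$$V(\theta,z)=\mathbb E_\lambda\exp\Big\{\Big\langle\lambda,\sum_ls(z_l)\Big\rangle-n\big[\Psi(\eta(\theta)+\lambda)-\Psi(\eta(\theta))\big]\Big\}.$$
Each exponent equals $\pm y_i(\theta,z)+O(1)$, so $V\ge c\,e^{|y|_\infty}$. Its $\theta$-derivatives of orders $1$ to $12$ are $O(\sqrt n)$, so $V(\cdot,z)\in\mathcal C(Cn)$.

*Acceptance.* Define
$$f_z(\theta)=\frac{c\,(1-\bar u(\theta,z))}{5\varepsilon\,V(\theta,z)}\in\mathcal C(Cn).$$
If $|y|_\infty\le\log(1/\varepsilon)$, then $f_z\le1$ by (b). Otherwise $V\ge c/\varepsilon$, and again $f_z\le1$. Accept the proposal with probability $f_z(\theta)/4$, using Lemma 1.

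For $\theta\in\Theta$, a trial returns a block with sub-probability density $\frac{c}{20\varepsilon}(1-u)q^n_\theta$. The first accepted block therefore has the required law.

*Cost.* A trial succeeds with probability $c\beta(\theta)/(20\varepsilon)\ge c/20$. Trials are started only with probability $\beta(\theta)$, so their unconditional expected number is $20\varepsilon/c$. Each trial costs $O(n)$ pulls in $L^2$.

The expected cost of this stage is thus at most $C\varepsilon n$, and its second moment is $O(n^2)$ as in Lemma 2. Choosing $\varepsilon\le\min\{\delta,\delta/C\}$ completes the proof. ∎

## C Proofs of the Main Results

### C.1 Proof of Theorem 1

For necessity, divide the inequality of Theorem 5 by $t$ and let $t\to\infty$.

For sufficiency, take the procedures of Proposition 1 with $\delta=1/l$, for $l\ge2$. Let $n_l$ be their block lengths, and let $s_l$ be increasing bounds on the second moments of their costs. Repeat procedure $l$ independently until the total output length exceeds $l(n_{l+1}+s_{l+1})$. Then move to procedure $l+1$.

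The outputs are i.i.d. with law $Q_\theta$. The block containing output $t$ has length $o(t)$, and the slacks tend to zero. This gives the uniform bound on the mean. The variance is a sum of at most $t$ block variances, the largest of which is $o(t)$. ∎

### C.2 Proof of Theorem 2

The set of vectors that dominate at $\theta$ is closed and convex. It contains a fixed multiple of $\mathbf 1$, by Assumption 2 and the bound $D_Q\le C|\theta-\theta'|^2$. Since the costs are positive, minimizers exist and are uniformly bounded. Condition (1) is preserved under limits in $(\theta,w)$, so $r$ is lower semicontinuous.

Let $w^0$ be a minimizer at $\theta_0$. By Lemma 3, $w^0+\delta\mathbf 1$ dominates at all nearby parameters. So $r$ is also upper semicontinuous, and this vector costs at most $r(\theta)+O(\delta)$ near $\theta_0$.

A partition of unity combines finitely many such vectors into a continuous dominating allocation of cost at most $r+O(\delta)$. Apply Proposition 1 to these allocations, and concatenate the blocks with $\delta\to0$ as in C.1. The lower bound follows from Theorem 5. ∎

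### C.3 Proof of Theorem 3 and Its Corollaries

Give each pair an independent i.i.d. tape of feedback. In Algorithm 2, each converter's output is a function of its own tape and private randomness. The output streams are therefore independent and have the target laws, so Algorithm 2 is an emulator.

Fix a pair. Let $N(t)$ be the number of observations that its converter needs for $t$ outputs, with $N(0)=0$. The number of pulls after $t$ requests satisfies $P(t)=\max\{P(t-1)+1,N(t)\}$. Hence the overhead of this pair is
$$P(t)-t=\max_{0\le t'\le t}\big(N(t')-t'\big).\tag{13}$$

*Part (i).* Suppose that (2) holds with $\rho=1$. Theorem 1 with $w=1$ gives $\mathbb E(N(t)-t)_+=o(t)$. Fix an integer $a$ and put $b=\lceil t/a\rceil$. Since $N$ is nondecreasing, (13) is at most
$$b+\sum_{l=1}^a(N(lb)-lb)_+.$$
Its expectation is at most $t/a+o(t)$, and $a$ is arbitrary.

Conversely, take the policy that always requests $(1,j)$, and hold the other tasks fixed. An emulator with sublinear overhead is then an exact converter. It pulls option $j$ at most $t+o(t)$ times in expectation, and the other options $o(t)$ times. Theorem 5 gives (2) with $\rho=1$.

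*Part (ii).* Apply Proposition 1 with $w=\rho$ and $\delta=(1-\rho)/10$, and repeat the same block procedure forever. The block costs $\tau_l$ are i.i.d., with bounded variance and $\mathbb E\tau_l\le n(1+\rho)/2$. For all $t$, (13) is at most
$$n+\sup_{b\ge0}\sum_{l=1}^b(\tau_l-n).$$
A random walk with increment $X$ of negative mean has expected supremum at most $\mathrm{Var}(X)/(2|\mathbb EX|)$ [Kingman, 1962]. This bounds the expected overhead of each pair by a constant.

The first $T$ pulls consist of at most $T$ requested pulls together with extra pulls. Each extra pull adds at most $1$ to the regret, which gives the stated inequality. ∎

*Proof of Corollary 1.* Replace a reward $X$ by a bit with success probability $a+(1-2a)X$, where $a>0$ is small. The bit has law $\mathrm{Ber}(a+(1-2a)\mu)$, which satisfies both assumptions for $\mu\in[0,1]$. By Pinsker's inequality, its KL divergence is at least $2(1-2a)^2(\mu-\mu')^2$. The target divergence is $(\mu-\mu')^2/(2\sigma^2)$. If $\sigma>1/2$ and $a$ is small, (2) holds with $\rho<1$.

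If $\sigma<1/2$, Bernoulli rewards with means near $1/2$ violate (2) with $\rho=1$. ∎

*Proof of Corollary 2.* A vector $x$ whose entries sum to zero satisfies $\|x\|_1^2\ge2\|x\|_2^2$. Pinsker's inequality therefore gives $D_j(\theta,\theta')\ge\Gamma^2|\theta-\theta'|^2$. So (2) holds with $\rho=1/(2\sigma^2\Gamma^2)<1$. ∎

### C.4 Proof of Theorem 4

The lower bound is Theorem 5. For the upper bound, let $r(p)$ be the supremum in the statement, which is continuous by Theorem 2. Use the block procedure with $w=r$. We must supply its private randomness from the coin, and we use two classical facts.

- A uniform element of a set of size $S$ yields a bit string that is uniform given its length. The length is at most $\log_2S-x$ with probability at most $2^{1-x}$. This follows by splitting the set according to the binary expansion of $S$ [Elias, 1972].
- A law on at most $2^b$ points can be sampled from fair bits, using more than $\lceil b\rceil+x$ of them with probability at most $2^{-x}$, for integers $x\ge0$. A discrete law of entropy $H$ needs at most $H+2$ fair bits on average [Knuth and Yao, 1976].

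Let $n_1$ be the size of the batch in Step 2 of Algorithm 1, and let $\hat p$ be its fraction of heads. The density (7) depends on this batch only through $\hat p$. Given $\hat p$, the order of the tosses is uniform on at least $2^{n_1h(\hat p)}/(n_1+1)$ strings. Extract fair bits from this order.

The cutoffs in (7) restrict the output to at most $2^{nh(f(\hat p))+O(\sqrt n)}$ points, including the failure symbol. Also $\mathbb E|\hat p-p|=O(n^{-1/2})$. By the two facts, the expected number of additional bits needed to sample from (7) is at most
$$\mathbb E\big(nh(f(p))-n_1h(p)\big)_++o(n).$$
Extract these bits from fresh batches of $\lceil\sqrt n\rceil$ tosses. Each batch yields $(1-o(1))\sqrt n\,h(p)$ bits on average. By Wald's identity, the expected total number of tosses so far is at most
$$\mathbb E\max\Big\{n_1,\ n\frac{h(f(p))}{h(p)}\Big\}+o(n).$$
The concatenated bits are fair and independent of the pilot and of $\hat p$, so exactness is preserved.

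The second stage makes $O(\varepsilon n)$ random choices in expectation, each of bounded entropy. Each choice costs $O(1)$ fresh tosses on average, by extraction from pairs of tosses. Using (6) and $\varepsilon\le\delta$, the expected cost of a block is at most
$$n\Big(\max\Big\{r(p),\frac{h(f(p))}{h(p)}\Big\}+O(\delta)\Big)$$
for large $n$, uniformly in $p\in\Theta$. Concatenate blocks with $\delta\to0$ as in C.1. ∎

## D Proof of Theorem 5

Let $\tau$ be the time at which $Z_t$ is emitted. The converter's decisions and private randomness have the same conditional laws under $\theta$ and $\theta'$. By the chain rule, the KL divergence between the histories stopped at $\tau\wedge b$ is at most $\sum_j\mathbb E_\theta[N_j(t)]D_j(\theta,\theta')$, for every integer $b$.

Consider the variable that equals $(Z_1,\dots,Z_t)$ if $\tau\le b$, and a failure symbol otherwise. It is a function of the stopped history, so data processing bounds its KL divergence by the same sum. As $b\to\infty$, its two laws converge in total variation to $Q_\theta^{\otimes t}$ and $Q_{\theta'}^{\otimes t}$. Lower semicontinuity of KL divergence proves the first claim.

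Without auxiliary randomness, the outputs are a function of the stopped sequence of tosses. By the chain rule, that sequence has entropy $h(p)\,\mathbb E_p\tau$. The outputs have entropy $t\,h(f(p))$, which proves the second claim. ∎
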